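\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\newcommand\R{\mathbb{R}}
\renewcommand\phi{\varphi}
\renewcommand\epsilon{\varepsilon}
\DeclareMathOperator\conv{conv}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[equation]{Example}
\newtheorem{Rem}[equation]{Remark}

\begin{document}
\title[One-parameter families of projections of spectrahedra]{A Note on the Convex Hull of a One-Parameter Family of Projections of Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a result of Netzer and Sinn, projections of spectrahedra are closed under convex hulls of finite unions. We ask whether the finite union can be replaced by a polynomial one-parameter family of linear images of one semialgebraic convex body $K$ with the origin in its interior. We find an obstruction that no fixed number of derivatives of the boundary can detect. For each odd $\mu\geq5$ there is a planar $K$ with positively curved $C^{\mu-1}$ boundary for which all families of degree at most $(\mu-2)/24$ give a projection of a spectrahedron, while a family of degree $3\mu+1$ does not. If $K$ is planar and bounded by segments and arcs of nonsingular projective curves, then all families give such a projection if and only if every curved arc has nowhere vanishing curvature and continues past its endpoints inside $K$.
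\end{abstract}
\maketitle

\section{Introduction}
A \textit{spectrahedron} is the solution set of an inequality $A_0+\sum_i x_iA_i\succeq0$ with real symmetric matrices $A_i$. Linear images of spectrahedra are called \textit{projections of spectrahedra}. Netzer and Sinn \cite{NS}, extending work of Helton and Nie \cite{HN1}, proved that this class is closed under convex hulls of finite unions.

The next unions to consider depend on one real parameter. Scheiderer \cite{S1} showed that the convex hull of a compact semialgebraic curve is a projection of a spectrahedron, and that the same holds for every convex semialgebraic set in the plane. He also showed that convex hulls of surfaces need not be such projections \cite{S2}; see \cite{BKT} for further counterexamples. A surface is swept out by curves, so some one-parameter families must fail. We study which shapes of the moving set cause failure.

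By a \textit{convex body} we mean a compact convex semialgebraic set $K\subseteq\R^n$ with $0$ in its interior. Let $C=K^\circ$ be its polar, and put
\begin{align*}
M_d(K)&=\conv\bigcup_{t\in[-1,1]}\{(x,tx,\ldots,t^dx)\mid x\in K\},\\
T_d(C)&=\{p\in\R[t]^n\mid \deg p\leq d,\ p([-1,1])\subseteq C\}.
\end{align*}
Thus $M_d(K)$ is the convex hull of a family of linear copies of $K$. For every matrix polynomial $A(t)$ of degree at most $d$, the convex hull of $\bigcup_{|t|\le1} A(t)K$ is a linear image of $M_d(K)$. The polar of $M_d(K)$ is the set $T_d(C)$ of polynomial trajectories in $C$, so one of the two is a projection of a spectrahedron if and only if the other is (see \cite{GN}). This is known to hold when $C$ is a spectrahedron; see \cite{AE}.

We prove that it fails for large $d$ as soon as a semialgebraic analytic arc runs along $\partial C$ and then enters the interior, however high the order of contact (Theorem \ref{main}). As a consequence, the trajectories of large degree in the convex hull of finitely many analytically bounded convex sets never form a projection of a spectrahedron, unless one of the sets contains all others (Corollary \ref{hull}). For planar bodies bounded by segments and by regular arcs of conics or non-rational curves, this obstruction and vanishing curvature are the only ones (Theorem \ref{class}). We do not classify bodies whose boundary contains singular branches or arcs of rational curves of degree at least three. Example \ref{ex} shows that positive curvature and any finite amount of smoothness are not enough, and determines the first bad degree up to a constant factor.

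The closest earlier obstructions that we know concern particular representations. Spectrahedra are algebraic interiors \cite{HV}, and non-exposed faces prevent the exactness of Lasserre's relaxations \cite{NPS,GN}. The obstruction here excludes all representations.

\section{Results}
Call a family of functions on a semialgebraic set \textit{uniformly sos} if there is one finite-dimensional space $U$ of semialgebraic functions such that every member is a sum of squares of elements of $U$. The property passes to sums, products and finite unions of families. It can be checked on the pieces of a finite semialgebraic cover: refine to a partition and extend functions by zero. The following criterion is a form of \cite[Theorem 3.4]{S2}; see also \cite{GPT}.

\begin{Prop}\label{crit}
Let $X$ be compact semialgebraic and $\Phi\colon X\to\R^m$ continuous semialgebraic. Then $\conv\Phi(X)$ is a projection of a spectrahedron if and only if the functions $\ell\circ\Phi$, with $\ell$ affine and nonnegative on $\Phi(X)$, are uniformly sos.
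\end{Prop}
\begin{proof}
Suppose the set is a projection of $\{z\mid A(z)\succeq0\}$, which we may take strictly feasible. Choose a semialgebraic lift $z(\xi)$ of $\Phi(\xi)$. By duality, $\ell(\Phi(\xi))=\beta+\|B^{1/2}A(z(\xi))^{1/2}\|^2$ with $\beta\geq0$ and $B\succeq0$ depending on $\ell$.

Conversely, consider the linear functionals $\Lambda$ on the span of $UU$ that are nonnegative on squares and satisfy $\Lambda(1)=1$. They form a spectrahedron. Its image under $\Lambda\mapsto\Lambda(\Phi)$ contains $\Phi(X)$ and lies in every closed half-space containing $\Phi(X)$.
\end{proof}

So $M_d(K)$ is a projection of a spectrahedron if and only if the functions
$$f_p(t,x)=1-\langle p(t),x\rangle,\qquad p\in T_d(C),$$
are uniformly sos on $[-1,1]\times K$. Here $K$ may be replaced by any compact semialgebraic subset containing its extreme points.

We next take limits of such representations. Expanding at a generic point is an idea from \cite{S2}, and fractional exponents play a similar role in \cite{BKT}.

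\begin{Prop}\label{limit}
Let $M_d(K)$ be a projection of a spectrahedron, and let $x\colon(0,\delta)\to K$ be semialgebraic. Then some $t_0\in(-1,1)$ has the following property. If $\omega,\mu>0$, $p_\epsilon\in T_d(C)$, and
$$\epsilon^{-\mu}f_{p_\epsilon}\bigl(t_0+\epsilon^\omega\tau,\,x(\epsilon y)\bigr)\longrightarrow F(\tau,y)\qquad(\epsilon\to0^+)$$
pointwise on a set $Z\subseteq\R\times(0,\infty)$, then $F$ is on $Z$ a sum of squares of linear combinations of the monomials
$$\tau^iy^s,\qquad i\in\mathbb Z_{\geq0},\quad s\in\mathbb Q_{\geq0},\quad \omega i+s\leq\mu/2.$$
\end{Prop}
\begin{proof}
The functions $f_p(t,x(y))$ are uniformly sos and uniformly bounded. So we may assume that $U$ consists of bounded functions of $(t,y)$. With a basis $u_1,\ldots,u_r$ we can write $f_p(t,x(y))=\|\sum_kc_ku_k\|^2$. By linear independence, the vectors $c_k\in\R^r$ are bounded independently of $p$.

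Each $u_k$ is a root of a squarefree polynomial over $\R[t,y]$. Let $\Delta\neq0$ be a polynomial that is divisible by their leading coefficients and discriminants, and such that all $u_k$ are continuous where $\Delta\neq0$. Write $\Delta=y^a\Delta_1$ with $y\nmid\Delta_1$, and choose $t_0$ with $\Delta_1(t_0,0)\neq0$. On a small complex bidisc around $(t_0,0)$, with $y=0$ removed, the roots form unramified coverings. So they are meromorphic in $t$ and $y^{1/N}$ for some $N$, with poles at most along $y=0$. Being bounded, each $u_k$ is near $(t_0,0)$ a convergent power series in $t-t_0$ and $y^{1/N}$.

Substitute $(t_0+\epsilon^\omega\tau,\epsilon y)$ and divide by $\epsilon^{\mu/2}$. The terms $(t-t_0)^iy^s$ with $\omega i+s>\mu/2$ together tend to zero. The finitely many other monomials span a space $V$. Hence $\|g_\epsilon\|^2\to F$ on $Z$ for suitable $g_\epsilon\in V^r$. The restrictions $g_\epsilon|_Z$ are pointwise bounded and lie in a finite-dimensional space, so a subsequence converges.
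\end{proof}

Let $q(z)=\max_{x\in K}\langle z,x\rangle$, so that $C=\{q\leq1\}$. An \textit{analytic arc} is a semialgebraic analytic map defined on an open interval. If such an arc lies in $\partial C$ for $w\geq0$ and in the interior for $w<0$, then the hypothesis of the next theorem holds near $w=0$ for some $\mu$, by Puiseux expansion.

\begin{Thm}\label{main}
Let $C\subseteq\R^n$ be a convex body and $\gamma$ an analytic arc with
$$q(\gamma(w))=1\ \text{ for } w\geq0,\qquad q(\gamma(w))\leq1-c|w|^\mu\ \text{ for }w<0,$$
where $c>0$ and $\mu\geq1$ is an integer. If $d>3\mu$ is even and $d'\geq d$, then $T_{d'}(C)$ and $M_{d'}(C^\circ)$ are not projections of spectrahedra.
\end{Thm}
\begin{proof}
Since $T_d(C)$ is a linear section of $T_{d'}(C)$, we may take $d'=d$. Assume that $M_d(K)$ is a projection of a spectrahedron, where $K=C^\circ$. For small $y>0$ choose $x(y)\in K$ semialgebraically with $\langle\gamma(y),x(y)\rangle=1$, and take $t_0$ from Proposition \ref{limit}. Let $\gamma_d$ be the Taylor polynomial of $\gamma$ of degree $d$. With a small constant $\eta>0$ put
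\begin{gather*}
h(\tau)=\eta\,\tau^{d-2}(\tau+1)(\tau+2),\qquad \omega=\mu/d,\qquad \tau=(t-t_0)/\epsilon^{\omega},\\
p_\epsilon(t)=\gamma_d(\epsilon\tau)-\epsilon^\mu h(\tau)\gamma(0).
\end{gather*}

We first check that $p_\epsilon\in T_d(C)$ for small $\epsilon$. For $t\in[-1,1]$, the number $w=\epsilon\tau$ tends to $0$ uniformly, and $\sigma=\epsilon^\mu h(\tau)$ satisfies $|\sigma|\leq4^d\eta\leq1$. If $\tau\in[-3,-\frac12]$, then
$$q(p_\epsilon(t))\leq1-c(\epsilon/2)^\mu+O(\eta\epsilon^\mu)+O(\epsilon^d),$$
which is at most $1$ if first $\eta$ and then $\epsilon$ is small. For all other $\tau$ we have $h(\tau)\geq c'\tau^d$ with $c'>0$. Writing
$$\gamma(w)-\sigma\gamma(0)=(1-\sigma)\gamma(w)+\sigma(\gamma(w)-\gamma(0)),$$
we get $q(p_\epsilon(t))\leq1-\sigma/2+O(\epsilon^d\tau^d)\leq1$.

For fixed $\tau>0$ we have
$$f_{p_\epsilon}(t_0+\epsilon^\omega\tau,x(\epsilon\tau))=\epsilon^\mu h(\tau)\langle\gamma(0),x(\epsilon\tau)\rangle+O(\epsilon^d),$$
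and $\langle\gamma(0),x(\epsilon\tau)\rangle\to1$. Proposition \ref{limit}, applied to $Z=\{(\tau,\tau)\mid\tau>0\}$, gives
$$h(\tau)=\Bigl\|\sum_e g_e\tau^e\Bigr\|^2\qquad(\tau>0)$$
with finitely many nonzero vectors $g_e$. Each exponent has the form $e=i+s$ with $\omega i+s\leq\omega d/2$. Comparing lowest terms shows $e\geq d/2-1$. Therefore
$$(1-\omega)s\leq\omega(d/2-e)\leq\omega,\qquad\text{so}\qquad s\leq\frac{\mu}{d-\mu}<\frac12.$$
All exponents thus have fractional part less than $\frac12$, and a sum of two of them is an integer only if both are integers. Collecting the terms with integer exponent, we obtain the polynomial identity $h=\|\sum_{e\in\mathbb Z}g_e\tau^e\|^2$. But $h(-\frac32)<0$.
\end{proof}

\begin{Rem}
The polynomial $h$ becomes a sum of squares once $\tau^{1/2}$ is available, and $U$ may well contain $y^{1/2}$. The large degree of $h$, together with its high order of vanishing at $0$, keeps that function out of the limit. Restricting to the curve $y=\tau$ removes the terms of order less than $\mu$, so the curvature of $\partial C$ plays no role.
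\end{Rem}

\begin{Cor}\label{hull}
Let $n\geq2$, and let $C_1,\ldots,C_r\subseteq\R^n$ be compact convex semialgebraic sets with nonempty interior whose boundaries are analytic hypersurfaces. If $C=\conv(C_1\cup\cdots\cup C_r)$ is not one of the $C_i$, then $T_d(C)$ is not a projection of a spectrahedron for large $d$.
\end{Cor}
\begin{proof}
Translate so that $0$ is interior to $C$. On some nonempty open set of directions, the support function of $C$ equals that of a single $C_i$. So $\partial C$ contains a nonempty open piece of $\partial C_i$. Since $C\neq C_i$, some point of $\partial C_i$ is interior to $C$. Take a plane through this point, a point of the open piece and an interior point of $C_i$. It meets $\partial C_i$ in a closed analytic curve that has an arc in $\partial C$ but is not contained in $\partial C$. Apply Theorem \ref{main} at an endpoint of a maximal such arc.
\end{proof}

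From now on $n=2$. A \textit{regular arc} is the image of a compact interval under an injective analytic arc with nonvanishing derivative. The image of a slightly larger interval is a \textit{continuation}.

Given a supporting line of $K$ at $x_0$, we use affine coordinates $(x_1,x_2)$ in which $x_0=(0,0)$, the line is $x_2=0$, and the origin of $\R^2$ is $(0,1)$. The affine functions with value $1$ at the origin are
\begin{equation}\label{coord}
v-ux_1+(1-v)x_2 .
\end{equation}
Thus $(u,v)$ are affine coordinates on the plane containing $C$, and we write $p(t)=(u(t),v(t))$.

\begin{Prop}\label{nec}
Let $\Gamma\subseteq\partial K$ be a regular arc that is not a segment. Suppose that its curvature vanishes somewhere, or that no continuation beyond one of its endpoints lies in $K$. Then $M_d(K)$ is not a projection of a spectrahedron for large $d$.
\end{Prop}
\begin{proof}
Use the tangent of $\Gamma$ at the point in question. After rescaling $x_1$, the lower boundary of $K$ over $[0,\delta]$ is the graph of an analytic function $\phi(x_1)=x_1^\rho+\cdots$ with $\rho\geq2$.

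First let $\rho\geq3$. By convexity and compactness there is $\kappa>0$ with $x_2\geq\kappa x_1^\rho$ for all $x\in K$ with $x_1\geq0$. Assume that $M_{2\rho}(K)$ is a projection of a spectrahedron, and take $t_0$ from Proposition \ref{limit} for $x(y)=(y,\phi(y))$. Choose a polynomial $b$ of degree $\rho-1$ with simple real roots and $b^2\leq(1+\tau^2)^{\rho-1}$. Then $a=b^2(1+\tau^2)$ satisfies $a^{1-1/\rho}\geq b^2$. Put
$$\tau=(t-t_0)/\epsilon^{1/2},\qquad v=\eta\epsilon^\rho a(\tau),\qquad u=\eta'\epsilon^{\rho-1}b(\tau)^2,$$
where $\eta=5^{-\rho}/2$ and $\eta'=\eta^{1-1/\rho}(\kappa/2)^{1/\rho}$. For $\epsilon\leq1$ and $|t|\leq1$ we have $u\geq0$ and $0\leq v\leq\frac12$. So \eqref{coord} is nonnegative on $K$: this is clear for $x_1\leq0$, and otherwise
$$v+x_2/2\geq v^{1-1/\rho}(x_2/2)^{1/\rho}\geq ux_1.$$
Proposition \ref{limit} with $\omega=\frac12$ and $\mu=\rho$ gives, for all $\tau\in\R$ and $y>0$,
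$$\eta a-\eta'b^2y+y^\rho=\Bigl\|\sum_{s\geq0} g_s(\tau)y^s\Bigr\|^2,\qquad\deg g_s\leq\rho-2s.$$
For $s<\rho/2$ the vector $g_s$ vanishes at the $\rho-1$ roots of $b$. Hence $g_s=0$ for $\frac12<s\leq1$. The coefficient of $y$ now gives $-\eta'b^2=\|g_{1/2}\|^2$, a contradiction.

Now let $\rho=2$, and suppose that the graph of $\phi$ lies outside $K$ for small $x_1<0$. It then passes below $K$. So, after shrinking $\delta$, there are $c>0$ and an integer $\mu\geq2$ with
\begin{equation}\label{gap}
x_2\geq\phi(x_1)+c\max(-x_1,0)^\mu\qquad(x\in K,\ |x_1|\leq\delta).
\end{equation}
On the rest of $K$, $x_2$ has a positive lower bound. Consider
$$\lambda_w(x)=x_2-\phi(w)-\phi'(w)(x_1-w).$$
For small $w\geq0$ its minimum on $K$ is $0$. For small $w<0$ the minimum is at least a positive multiple of $|w|^\mu$, because $\lambda_w\geq\frac12(x_1-w)^2+c\max(-x_1,0)^\mu$ on the part where $|x_1|\leq\delta$. Dividing $\lambda_w$ by its value at the origin gives an arc $\gamma(w)$ to which Theorem \ref{main} applies, with the same $\mu$.
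\end{proof}

For the converse we use two known facts.
\begin{itemize}
\item[(A)] Matrix polynomials of bounded size and degree that are positive semidefinite on a given compact interval can be written as $B(t)^TB(t)$, with the entries of $B$ in a fixed finite-dimensional space of semialgebraic functions. This is the matrix Fej\'er--Riesz theorem \cite{RR}, after substituting a cosine for $t$.
\item[(B)] The nonnegative members of a finite-dimensional space of continuous semialgebraic functions on a compact interval are uniformly sos. This follows from Proposition \ref{crit}, since convex hulls of compact semialgebraic curves are projections of spectrahedra \cite[Theorem 5.1]{S1}.
\end{itemize}
We also need a consequence of (A).
\begin{itemize}
\item[(C)] Let $\phi_1,\ldots,\phi_r$ be semialgebraic functions that tend to $0$ as $y\to0$, and let $b,c>0$. Consider the functions $F_0(t)+\sum_jF_j(t)\phi_j(y)$, where the polynomials $F_j$ have bounded degree and satisfy $F_0\geq c$ and $|F_1|,\ldots,|F_r|\leq b$ on a compact interval $I$. These are uniformly sos on $I\times[-\delta,\delta]$ for some $\delta>0$.
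\end{itemize}
Indeed, such a function equals
$$(F_0-c)+\Bigl(c-b\sum_j|\phi_j|\Bigr)+\frac12\sum_{j,\pm}(b\pm F_j)(|\phi_j|\pm\phi_j).$$
The last step of the next proof uses a second-order Taylor expansion in the manner of Helton and Nie \cite{HN2}.

\begin{Prop}\label{suff}
Let $d\geq1$. Let $x_0\in\partial K$ be an inner point of a semialgebraic $C^2$ curve $\Gamma\subseteq K$ with nonzero curvature at $x_0$. Assume that one of the following holds.
\begin{itemize}
\item[(i)] $\Gamma$ lies on a nonsingular conic.
\item[(ii)] $\Gamma$ is of class $C^{N}$ and agrees to order $N$ at $x_0$ with a regular arc on an irreducible non-rational curve of degree $m$, where $N=2m(m-1)d+1$.
\end{itemize}
Then the $f_p$ with $p\in T_d(C)$ are uniformly sos on $[-1,1]\times\Gamma'$, for some neighbourhood $\Gamma'$ of $x_0$ in $\Gamma$.
\end{Prop}
\begin{proof}
The tangent of $\Gamma$ at $x_0$ supports $K$, and we use the corresponding coordinates. In the projective coordinates $\xi=x/(1-x_2)$, the curve $\Gamma$ is locally the graph of a function $\phi$ with $\phi(0)=\phi'(0)=0<\phi''(0)$. Let $\psi$ be the Legendre transform of $\phi$, and parametrize $\Gamma$ by the slope $y=\phi'(\xi_1)$. On $\Gamma$, the function \eqref{coord} is the positive factor $1-x_2$ times
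$$\ell_y(u,v)=v-\psi(y)-\psi'(y)(u-y).$$
Hence $\ell_y\geq0$ on $C$ for small $|y|$. It follows that $v>0$ on $C\setminus\{(0,0)\}$, and that $v\geq\psi(u)$ on $C$ for small $|u|$. We must show that the functions $\ell_y(p(t))$ are uniformly sos for small $|y|$.

Fix a small $r\in(0,\frac12]$, to be specified below independently of $p$. Since $T_d(C)$ is compact, we can cut $[-1,1]$ into finitely many intervals $I$ on which every $p$ varies by at most $r/2$. If $\|(u,v)\|\geq r/2$ on $I$, then $v$ has a positive lower bound there that is independent of $p$, and (C) applies. It remains to treat those $p$ with $\|(u,v)\|\leq r$ on $I$.

In case (i), parametrize the conic by quadratic polynomials in $s$, with $x_0$ at $s=0$. Up to a positive factor, \eqref{coord} becomes $(1,s)A(u,v)(1,s)^T$ for a symmetric matrix $A$ that is affine in $(u,v)$. At $(u,v)=(0,0)$ this polynomial is a positive multiple of $s^2$. For nearby $(u,v)\in C$ it therefore attains its minimum near $s=0$, where it is nonnegative. So $A(p(t))\succeq0$ on $I$ if $r$ is small, and (A) applies.

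In case (ii), put $k=m(m-1)d$ and $J=[-r,r]$. The function $\psi$ is of class $C^{2k+1}$. It has the same $k$-jet at $0$ as an analytic function $\psi_0$ whose graph lies on the dual of the given curve. This dual curve is irreducible, non-rational, and of degree at most $m(m-1)$. We proceed in three steps.

\emph{Step 1: the trajectory stays above the graph of $\psi$ by a polynomial margin.} Let $\mathcal P$ be the set of real equations $P$, of coefficient norm $1$, of projective plane curves of degree $d$ all of whose complex components are rational. It is compact, because rational curves degenerate only to unions of rational curves \cite[Section II.2]{Ko}. Each trajectory $p$ satisfies $P(p(t))=0$ for some $P\in\mathcal P$. By B\'ezout's theorem, $P(u,\psi_0(u))$ vanishes to order at most $k$ at $0$, and so does $Q(u)=P(u,\psi(u))$. By compactness we can choose $r$ and $c>0$ such that for each $P\in\mathcal P$ there is $j\leq k$ with $|Q^{(j)}|\geq c$ on $J$.

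We claim that there are $z_1,\ldots,z_j\in J$ with
$$|Q(u)|\geq\frac{c}{(j+1)!}\prod_{i}|u-z_i|\qquad(u\in J).$$
Put $W=|Q|+\epsilon$, and let the $z_i$ maximize $\prod_{i<l}|z_i-z_l|/\prod_iW(z_i)$. For $u$ different from the $z_i$, the divided difference $Q[z_1,\ldots,z_j,u]$ has absolute value at least $c/j!$. In Lagrange's formula it is a sum of $j+1$ terms. By maximality, each has absolute value at most $W(u)/\prod_i|u-z_i|$. Letting $\epsilon\to0$ along a subsequence proves the claim.

Let $\Pi=u^{k-j}\prod_i(u-z_i)$, so that $|\Pi|\leq1$ on $J$. Along the trajectory, $|Q(u)|=|P(u,\psi(u))-P(u,v)|$ is at most a constant times $v-\psi(u)$. Hence there is $c_1>0$, independent of $p$, with
\begin{equation}\label{slack}
v(t)\geq\psi(u(t))+c_1\Pi(u(t))^2\qquad(t\in I).
\end{equation}

\emph{Step 2: a polynomial fits in between.} We may assume $\psi''\geq6\kappa>0$ on $J$. Fix a small $\eta>0$, and write $\psi=\psi_1+\psi_2$, where $\psi_1$ is a polynomial and all derivatives of $\psi_2$ of order $0,\ldots,2k+1$ are bounded by $\eta/2$ on $J$. Let $H$ be the Hermite interpolant of $\psi_2$ at the $2k$ roots of $\Pi^2$, and put
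$$\widetilde\psi=\psi_1+H+\eta\Pi^2,\qquad e=\widetilde\psi-\psi.$$
The polynomial $\widetilde\psi$ has bounded degree and bounded coefficients. By the remainder formula for interpolation, $e=\Pi^2g$ with $\eta/2\leq g\leq2\eta$ and $|g'|\leq\eta$ on $J$. So $e'^2=O(\eta)\,e$. Also $e''=O(\eta)$, since $e=H-\psi_2+\eta\Pi^2$. These estimates are uniform in $\Pi$. For small $\eta$ we thus have
$$e\leq c_1\Pi^2,\qquad e'^2\leq4\kappa e,\qquad\widetilde\psi''\geq4\kappa\qquad\text{on }J.$$

\emph{Step 3: the sum of squares.} Define the polynomial $E$ by
$$\widetilde\psi(u)=\widetilde\psi(y)+\widetilde\psi'(y)(u-y)+E(u,y)(u-y)^2.$$
Then $E\geq2\kappa$ on $J\times J$, and
\begin{align*}
\ell_y(u,v)={}&\bigl(v-\widetilde\psi(u)\bigr)+\Bigl(e(y)-\frac{e'(y)^2}{4\kappa}\Bigr)\\
&+\kappa\Bigl(u-y+\frac{e'(y)}{2\kappa}\Bigr)^2+(u-y)^2\bigl(E(u,y)-\kappa\bigr).
\end{align*}
Substitute $(u,v)=p(t)$. By \eqref{slack}, the first summand is a polynomial in $t$ of bounded degree that is nonnegative on $I$, so (A) applies. The second is a nonnegative function of $y$ from a fixed finite-dimensional space, so (B) applies. The third is the square of a function from a fixed finite-dimensional space. In the fourth, (C) applies to $E(u(t),y)-\kappa$.
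\end{proof}

\begin{Thm}\label{class}
Let $K\subseteq\R^2$ be a convex body whose boundary is a finite union of segments and of regular arcs, each arc lying on a nonsingular conic or on an irreducible non-rational curve. Then the following are equivalent.
\begin{itemize}
\item[(1)] For every matrix polynomial $A(t)$ with two columns, the convex hull of $\bigcup_{|t|\leq1}A(t)K$ is a projection of a spectrahedron.
\item[(2)] $T_d(K^\circ)$ is a projection of a spectrahedron for every $d$.
\item[(3)] Each of the arcs has nowhere vanishing curvature, and has a continuation beyond both endpoints that lies in $K$.
\end{itemize}
\end{Thm}
\begin{proof}
Both (1) and (2) say that all $M_d(K)$ are projections of spectrahedra. By Proposition \ref{nec} this implies (3). Conversely, assume (3). Then Proposition \ref{suff} applies at every point of every arc, for every $d$, and finitely many of the neighbourhoods $\Gamma'$ cover the arcs. Only finitely many extreme points of $K$ remain, and (A) applies at each of them. Now use Proposition \ref{crit}.
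\end{proof}

The hypothesis covers all arcs of nonsingular projective plane curves, since those of degree at least three are not rational. For instance, a convex body that is the convex hull of finitely many discs satisfies (3). One that is the intersection of two discs satisfies (3) only if the discs are nested.

\begin{Ex}\label{ex}
Let $\mu\geq5$ be odd, and in the standard coordinates let
$$K_\mu=\{x\in\R^2\mid x_1^2+x_1^4+x_2^2+\max(x_1,0)^\mu\leq1\}.$$
The defining function is $C^{\mu-1}$ with positive definite Hessian. So $\partial K_\mu$ is a $C^{\mu-1}$ curve of positive curvature, and $K_\mu$ is a projection of a spectrahedron by \cite{S1}. We claim that
\begin{itemize}
\item $M_d(K_\mu)$ is a projection of a spectrahedron for $d\leq(\mu-2)/24$;
\item $M_d(K_\mu)$ is not a projection of a spectrahedron for $d\geq3\mu+1$.
\end{itemize}
The left and right halves of the boundary lie on the curves
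$$x_2^2=1-x_1^2-x_1^4\qquad\text{and}\qquad x_2^2=1-x_1^2-x_1^4-x_1^\mu.$$
Both right-hand sides have simple roots; for the second, reduce it and its derivative modulo $2$. So both curves are irreducible and non-rational, and Proposition \ref{suff} applies for all $d$ at the boundary points with $x_1\neq0$. At $(0,\pm1)$ the boundary agrees with the quartic to order $\mu-1$, so the proposition applies when $24d+1\leq\mu-1$. This proves the first claim.

The continuation of the right half beyond $(0,1)$ runs outside $K_\mu$, at vertical distance $(\frac12+o(1))|x_1|^\mu$. So \eqref{gap} holds with this $\mu$, and Theorem \ref{main} gives the second claim. The first bad degree is therefore of order exactly $\mu$. In particular, no single degree can replace ``every $d$'' in Theorem \ref{class}.
\end{Ex}

\end{document}
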